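# Counting losses: a simpler analysis of adversarial comparators and density estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Jafarpour, Orlitsky, and Suresh showed that, with an adversarial comparator, quick-select finds the maximum of $n$ numbers to within 2 using at most $8n$ expected comparisons. It thereby matches the density-estimation guarantee of the quadratic Scheffé tournament. Later work lowered the count to $2(n-1)$ by induction on a recurrence over vertex degrees. We obtain this sharper bound from one symmetry between two inputs, with no degrees, recurrence, or induction. The argument shows that every individual input loses at most two comparisons in expectation. We also prove the companion sorting bound, in its sharp form $2n\ln n$, without convexity or an analysis of degree sequences.**

## I. Introduction

Finding a maximum with a perfect comparator is cheap for a simple reason: every comparison has a loser, and no input needs to lose twice. With an unreliable comparator, discarding every loser is dangerous, because small errors accumulate along a chain of wins.

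The main result of [1] is that quick-select avoids this accumulation at linear expected cost. We show that nearly the same reason explains its cost. Whenever two inputs are compared, one is the pivot, and it is as likely to be the winner as the loser. In the first case the winner eliminates the loser, which can happen to each input only once. Each input therefore loses at most twice on average.

Section II reviews the earlier proofs. Section III derives the comparator from density estimation, and Section IV defines the problems. Section V analyzes the algorithms, and Section VI deduces the density-estimation theorem.

## II. Related work

[1] prove bounds of $8n$ for quick-select and $4n\log_2 n$ for quick-sort. Each bound comes from a recurrence and a lemma, stated without proof, on the degree of a random vertex of a tournament. The comparator model was studied earlier by [3].

[2] is the closest work, and improves the bounds to $2(n-1)$ and $2n\ln n$. Its selection proof is the simplest we know of, and is already short. It writes a recurrence over the degree of the pivot, passes to the worst tournament of each size, and applies strong induction together with the degree-sum formula. Equivalently, the degree sum shows that the surviving set halves in expectation, and one sums a geometric series. Lemma 2 below needs none of these steps and never estimates the size of the surviving set. It also gives more: a bound for each input and an exact identity for the total.

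For sorting, [2] use the convexity of the noiseless cost and the extremality of the transitive degree sequence. Lemma 4 replaces both with the fact that at most one input beats all the others and at most one loses to all the others. [4] give an earlier $O(n\log n)$ bound for arbitrary tournaments, which they credit to Mannila.

Our tools have precedents. Counting comparisons pair by pair is the textbook analysis of noiseless quick-sort [5], and the noiseless case of Lemma 4 is classical. [6] use the symmetry among possible pivots to bound ranking error in tournaments. Lemmas 1 and 3 are the error arguments of [1], and inequality (1) is from [7]. We reprove these for completeness. Our contribution is the proofs of Lemmas 2 and 4; the algorithms and overall constants are known.

[8] study the related problem of finding kings in tournaments. [9], [10] obtain better approximation factors for density estimation in nearly linear time, by algorithms specific to distributions.

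## III. Adversarial noise model and density estimation

Let $\mathcal P=\{P_1,\dots,P_n\}$, $n\ge2$, be known densities, and let $\mu$ be the empirical distribution of $k$ independent samples from an unknown density $P_0$. We seek a candidate whose $\ell_1$ distance $|P-P_0|$ is nearly smallest.

For $i<j$, the *Scheffé test* [7] uses the set $S_{ij}=\{x:P_i(x)>P_j(x)\}$. Its winner is whichever of $P_i,P_j$ gives this set a probability closer to $\mu(S_{ij})$, with ties going to $P_i$. Put
$$\Delta=\max_{i<j}|\mu(S_{ij})-P_0(S_{ij})|.$$

If $P$ beats $P'$ on their test set $S$, then
$$|P-P'|=2|P(S)-P'(S)|\le 4|P'(S)-\mu(S)|\le 2|P'-P_0|+4\Delta .$$
The first inequality holds because $P$ won, and the second because $|P'(S)-P_0(S)|\le\frac12|P'-P_0|$. By the triangle inequality,
$$|P-P_0|\le 3|P'-P_0|+4\Delta. \tag{1}$$

The *Scheffé tournament* runs all $\binom n2$ tests and returns a candidate with the most wins. Its guarantee is a distance of at most $9\min_{P\in\mathcal P}|P-P_0|+16\Delta$ [7].

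If we neglect $\Delta$ and give $P$ the value $-\log_3|P-P_0|$, then (1) says that a winner is at most 1 below the loser. This motivates the following model.

## IV. Problem statement

### A. Comparators and tournaments

The inputs are real numbers $x_1,\dots,x_n$, regarded as distinct items even when their values agree. An adversary who knows the inputs and the algorithm fixes a *tournament*, that is, a winner for every pair. We write $u\succ v$ if $u$ beats $v$. The only constraint is
$$u\succ v\quad\Longrightarrow\quad u\ge v-1. \tag{2}$$
A comparison reveals the winner of one pair. As in [1], the results cover every such tournament and hence, by conditioning, every probabilistic mixture of them.

The tournament is independent of the algorithm's random choices. The comparison bounds of [1] also require this: on equal inputs, an adversary who reacts to the pivots can make each pivot lose all comparisons in its round, forcing $\binom n2$ comparisons. [2] credit this example to Nelson.

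### B. Maximum selection and sorting

A selected input $y$ has error $\max_i x_i-y$. An ordering $y_1,\dots,y_n$, intended to be decreasing, has error $\max_{i\le j}(y_j-y_i)$. In both problems we want error at most 2 on every run, with few comparisons in expectation.

## V. Algorithms

### A. Lower bounds

If the inputs are spaced 3 apart, all comparisons are correct and only the exact answer has error at most 2. The classical lower bounds of $n-1$ comparisons for selection and $\log_2 n!$ for sorting then apply. The bounds below are thus optimal up to constant factors.

### B. Quick-select algorithm

> **Algorithm** $\mathcal A^{\text{select}}$
>
> **input:** $x_1,\dots,x_n$
> $\mathcal X\leftarrow\{x_1,\dots,x_n\}$
> **while** $\mathcal X\ne\emptyset$
> &emsp;draw a pivot $p$ uniformly from $\mathcal X$
> &emsp;compare $p$ with every other member of $\mathcal X$
> &emsp;remove from $\mathcal X$ the pivot and all inputs it beats
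> **output:** the last pivot

This makes the same comparisons and returns the same output as the algorithm of [1].

**Lemma 1.** *Let $y$ be the output. For every other input $v$, either $y\succ v$ or $y\succ p\succ v$ for some $p$. In particular, the error is at most 2.*

*Proof:* The output survived all earlier pivots, so it beats them. Every input that was never a pivot lost to a pivot. The error bound follows from (2). ∎

The next lemma is the entire analysis of the cost.

**Lemma 2.** *In any tournament, each input loses at most two comparisons in expectation. The expected total number of comparisons is at most $2(n-1)$.*

*Proof:* Say that $u$ *eliminates* $v$ if $u$, as the pivot, wins a comparison against $v$.

Fix $u\succ v$. These two are compared exactly when one of them is drawn while both are in $\mathcal X$. This happens at most once, since the pivot is removed. In any round where both are present they are equally likely to be drawn, and $u$ eliminates $v$ exactly when $u$ is drawn. Hence
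$$\Pr(u\text{ and }v\text{ are compared})=2\Pr(u\text{ eliminates }v).$$
Sum over all $u\succ v$. Since $v$ can be eliminated only once,
$$\mathbb E[\text{comparisons lost by }v]=2\Pr(v\text{ is eliminated})\le2 .$$
Every comparison has one loser and the output is never eliminated, so summing over $v$ bounds the expected total by $2(n-1)$. ∎

The inputs that are never eliminated are exactly the pivots. The proof therefore gives, for every tournament,
$$\mathbb E[\text{comparisons}]=2\big(n-\mathbb E[\text{pivots}]\big).$$

### C. Quick-sort algorithm

This subsection proves the sorting result of [1] and is not needed for density estimation.

> **Algorithm** $\mathcal A^{\text{sort}}$
>
> **input:** a list of inputs, shuffled uniformly before the first call
> **if** the list is empty, return it
> compare its first entry $p$ with all the others
> split the others, keeping their order, into $W=(v:v\succ p)$ and $L=(v:p\succ v)$
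> **output:** $\mathcal A^{\text{sort}}(W),\ p,\ \mathcal A^{\text{sort}}(L)$

Given the pivot and the positions occupied by $W$ and $L$, the two parts are independently and uniformly shuffled. So this is the usual quick-sort with uniformly random pivots.

**Lemma 3.** *The error of $\mathcal A^{\text{sort}}$ is at most 2.*

*Proof:* Suppose $u$ precedes $v$ in the output, and let $p$ be the pivot of the last call containing both. If $p\in\{u,v\}$ then $u\succ v$, and otherwise $u\succ p\succ v$. Apply (2). ∎

**Lemma 4.** *In any tournament, the entries in positions $i<j$ of the shuffled list are compared with probability at most $2/(i+1)$.*

*Proof:* The two are compared exactly when none of the first $i-1$ entries, acting as a pivot, separates them. Deleting all entries except those in positions $1,\dots,i,j$ does not affect this event. Condition on the set of $m=i+1$ retained inputs. It suffices to show that, for any $m\ge2$ inputs in uniformly random order, the last two are compared with probability at most $2/m$.

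We use induction on $m$. The case $m=2$ is trivial, so let $m\ge3$ and fix the first pivot. The last two entries can be compared only if they enter the same part. Given that they do, this part is uniformly shuffled and they are its last two entries. A part of size $a\ge1$ thus contributes probability at most
$$\frac{a(a-1)}{(m-1)(m-2)}\cdot\frac2a=\frac{2(a-1)}{(m-1)(m-2)}.$$

The sum of $a-1$ over the nonempty parts is $m-3$ if both are nonempty, and $m-2$ otherwise. At most one input beats all the others and at most one loses to all the others, so the second case has probability at most $2/m$. Averaging over the pivot gives the bound
$$\frac{2\,(m-3+2/m)}{(m-1)(m-2)}=\frac2m. \qquad ∎$$

No pair is compared twice. The expected number of comparisons is therefore at most
$$\sum_{i=1}^{n-1}\frac{2(n-i)}{i+1}\le 2n\ln n\le4n\log_2 n .$$
For a transitive tournament, every estimate in the proof of Lemma 4 is an equality. The sum on the left is thus the exact worst-case expected cost.

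## VI. Density estimation

We can now prove Theorem 11 of [1], with $2(|\mathcal P|-1)$ in place of $8|\mathcal P|$ and with the sampling error made explicit.

**Theorem 5.** *Quick-select, run on $n$ candidates $\mathcal P$ with the Scheffé test, performs at most $2(n-1)$ tests in expectation. Its output $\hat P$ always satisfies the guarantee of the Scheffé tournament,*
$$|\hat P-P_0|\le 9\min_{P\in\mathcal P}|P-P_0|+16\Delta .$$
*For every $\delta\in(0,1)$, we have $\Delta\le\sqrt{\ln(n^2/\delta)/(2k)}$ with probability at least $1-\delta$.*

*Proof:* Fix the samples. The tests then form a fixed tournament, so Lemma 2 bounds their expected number.

The first assertion of Lemma 1 holds in any tournament. It gives a chain of at most two wins from $\hat P$ to a closest candidate $P^*$. Applying (1) along this chain,
$$|\hat P-P_0|\le3\big(3|P^*-P_0|+4\Delta\big)+4\Delta=9|P^*-P_0|+16\Delta .$$

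Finally, Hoeffding's inequality [11] states that $\Pr(|\mu(S)-P_0(S)|>\varepsilon)\le2e^{-2k\varepsilon^2}$ for each fixed set $S$. A union bound over the $\binom n2$ test sets gives $\Pr(\Delta>\varepsilon)\le n^2e^{-2k\varepsilon^2}$, which proves the last claim. ∎

Counting each test as one step, as in [1], the expected running time is $O(n)$.

## References

[1] J. Acharya, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Sorting with adversarial comparators and application to density estimation," in *ISIT*, 2014.

[2] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh, "Maximum selection and sorting with adversarial comparators," *Journal of Machine Learning Research*, vol. 19, no. 59, pp. 1–31, 2018. See also arXiv:1606.02786.

[3] M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson, "Sorting and selection with imprecise comparisons," in *ICALP*, 2009. Full version: arXiv:1501.02911.

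[4] N. Ailon and M. Mohri, "An efficient reduction of ranking to classification," arXiv:0710.2889, 2007.

[5] R. Motwani and P. Raghavan, *Randomized Algorithms*. Cambridge University Press, 1995.

[6] N. Ailon, M. Charikar, and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *J. ACM*, vol. 55, no. 5, 2008.

[7] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] A. Abboud, T. Grossman, M. Naor, and T. Solomon, "From donkeys to kings in tournaments," in *ESA*, 2024.

[9] M. Aliakbarpour, M. Bun, and A. Smith, "Optimal hypothesis selection in (almost) linear time," in *NeurIPS*, 2024.

[10] L.-Y. Zou, "Hypothesis selection via weighted medians," arXiv:2610.20375, 2026.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.
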